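\documentclass{amsart}
\usepackage{amsmath,amssymb,natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbf{e}}

\title{When Is the Empirical Likelihood ABC Posterior Exact?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The empirical likelihood ABC method replaces an intractable likelihood by the product of two factors, the geometric mean of empirical likelihood weights on simulated summaries and the exponential of an entropy estimate. We ask when the posterior that it samples is asymptotically equal to the true posterior given the summaries. We consider two or more continuous summaries which have a saddlepoint approximation with a convex rate function, and we place no restriction on the growth of the number of replicates. We show that the two posteriors merge in total variation if and only if the empirical likelihood problem is infeasible with probability tending to one, uniformly in the parameter. The method is therefore never exact under a correctly specified model. It is exact when the model cannot reproduce the observed summaries, even with a fixed number of replicates, and it remains so up to a sharp exponential threshold on that number. As a consequence, appending one pure noise summary with a deliberately wrong observed value makes the method exact under correct specification as well. An example shows that convexity cannot be dispensed with.
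\end{abstract}

\maketitle

\section{Introduction}

Many statistical models are easy to simulate from but have no tractable likelihood. Approximate Bayesian computation (ABC) handles such models by comparing simulated summary statistics with observed ones \citep{beaumont}. Its ideal output is the posterior given the summaries, which we call the true posterior. Rejection ABC approaches this ideal as its tolerance shrinks. The synthetic likelihood \citep{wood,price} avoids the tolerance by treating the summaries as normal.

Empirical likelihood \citep{owen} was brought to this setting by \citet{mengersen}, whose method needs analytic estimating equations. \citet{cgnp18,cgnp20} removed that need. Their abcEl method reweights $m$ simulated summaries so that the weighted mean equals the observed summary. In the later of the two articles, a variational argument leads them to multiply the geometric mean of the weights by the exponential of an entropy estimate. They prove posterior consistency under correct specification (see also \citealp{cgp24}) and suggest that a Bernstein--von Mises theorem may hold. In a stereological example they report that summaries which the model cannot match make the reweighting problem infeasible at most parameter values, so that the sampler mixes slowly. They do not study the distribution that the sampler is then targeting.

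For other methods the effect of such summaries, called incompatible by \citet{marin}, is understood. \citet{frr} show that rejection ABC, with the usual choice of tolerance, concentrates at a point which depends on the distance chosen by the user. \citet{fnd} show that the synthetic likelihood posterior can concentrate elsewhere, and can be multimodal or non-normal. In general neither recovers the true posterior.

In this article we ask when abcEl does recover it, and we give a necessary and sufficient condition. The method is asymptotically exact precisely when its defining optimisation problem is almost never feasible. In particular it is exact under mis-specification and is not exact under correct specification. To the best of our knowledge, the abcEl posterior has not previously been analysed under incompatibility.

The explanation is geometric. Suppose the observed summary is far from the typical simulated ones. The most likely way for their convex hull to contain it is for a single replicate to land just behind it. That replicate must fall in a region so small that the probability of doing so is essentially proportional to the true likelihood. Thus the convex hull constraint supplies a vanishing tolerance which the user never has to choose. Our main technical result turns this into a sharp asymptotic formula for the expected abcEl likelihood, for fixed or growing $m$.

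Two further lines of work are related. \citet{gc} study empirical likelihood with a biased constraint, and show that the optimal weights degenerate, with an extreme observation receiving an unusually large weight. There the distribution is fixed and $m$ grows, so feasibility is typical, whereas our formula concerns a rare event. The probability that a random convex hull contains a given point was computed for normal samples by \citet{kz}. It was bounded in terms of half-space depth by \citet{hlo}, and we use one of their inequalities.

Section 2 defines the posterior. Section 3 states the assumptions and the results. Section 4 considers three examples and Section 5 concludes. Proofs are in the Appendix.

\section{ABC Empirical Likelihood Posterior}

Let the parameter $\theta$ lie in a compact set $\Theta\subset\R^d$ with prior density $\pi$. The summary of a data set of size $n$ simulated at $\theta$ is a vector in $\R^r$ with density $f_{n,\theta}$. We write $Y_1,\ldots,Y_m$ for independent replicates of it, and $x_n$ for the observed summary, which need not come from the model. The true posterior is $\Pi_n(\theta)\propto\pi(\theta)f_{n,\theta}(x_n)$.

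\subsection{The Empirical Likelihood Factor}
Define
\[
R(x;y_1,\ldots,y_m)=\max\Big\{\prod_{i=1}^m(mw_i)^{1/m}:\ w_i\ge0,\ \sum_iw_i=1,\ \sum_iw_iy_i=x\Big\},
\]
with $R=0$ if the problem is infeasible, that is, if $x$ is outside the convex hull of the $y_i$. Clearly $0\le R\le1$. If $\phi$ is an affine function which is positive at every $y_i$, the arithmetic--geometric mean inequality gives
\begin{equation}\label{eq:up}
R(x;y_1,\ldots,y_m)\le\phi(x)_+\prod_i\phi(y_i)^{-1/m}.
\end{equation}
In the other direction, with $\bar y$ the average of the $y_i$ and $0\le\alpha<1$,
\begin{equation}\label{eq:low}
R(x;y_1,\ldots,y_m)\ge\alpha\quad\text{if}\quad\frac{x-\alpha\bar y}{1-\alpha}\in\operatorname{conv}(y_1,\ldots,y_m),
\end{equation}
because there are then feasible weights which are all at least $\alpha/m$.

\subsection{The Entropy Factor}
\citet{cgnp20} estimate the entropy from the same replicates, by the weighted Kozachenko--Leonenko estimator \citep{kl,bsy}. Fix $k$ and real weights $\nu_1,\ldots,\nu_k$ which sum to one, and let $\nu_-=\sum_j\max(-\nu_j,0)$. Let $\rho_{j,i}$ be $\sqrt n$ times the distance from $Y_i$ to its $j$th nearest neighbour among the replicates. Up to a factor that is free of $\theta$, the exponential of the estimator is
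\[
W=\prod_{i=1}^m\prod_{j=1}^k(m\rho_{j,i}^r)^{\nu_j/m}.
\]
We assume throughout that $r\ge2$ and $m>\max(r,k+1,3\nu_-)$. Otherwise $m=m(n)$ is arbitrary.

\subsection{The Sampled Posterior}
The abcEl likelihood estimate is proportional to $RW$, and it is used inside a Metropolis--Hastings algorithm. With fresh replicates at each proposal, this is a pseudo-marginal algorithm \citep{ar}, and its target is
\[
\hat\Pi_n(\theta)\propto\pi(\theta)L_n(\theta,x_n),\qquad L_n(\theta,x)=E_\theta\big[R(x;Y_1,\ldots,Y_m)\,W\big].
\]
We call $\hat\Pi_n$ the abcEl posterior. We say that it is \emph{exact} if $\|\hat\Pi_n-\Pi_n\|_{TV}\to0$. The probability of feasibility is denoted by
\[
F_n(\theta,x)={\Pr}_\theta\{x\in\operatorname{conv}(Y_1,\ldots,Y_m)\}.
\]

\section{Exactness of the ABC Empirical Likelihood Posterior}

We work under the following assumptions.

\begin{itemize}
\item[(A1)] (Convex rate function) There are $c_0>0$, a compact set $\mathcal D\subset\Theta\times\R^r$ with convex sections $D_\theta$, and a function $I_\theta(y)$ which is $C^2$ in $(\theta,y)$ near $\mathcal D$. For each $\theta$, the function $I_\theta$ has a positive definite Hessian on $D_\theta$, equals $c_0$ on the boundary of $D_\theta$, and has minimum value zero, attained at $\mu(\theta)\in D_\theta$. Outside $\mathcal D$ we redefine $I$ to be $c_0$, which makes it continuous on $\Theta\times\R^r$.

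\item[(A2)] (Saddlepoint approximation) For a positive continuous function $a$, uniformly on $\mathcal D$,
\[
f_{n,\theta}(y)=n^{r/2}a(\theta,y)e^{-nI_\theta(y)}\{1+o(1)\}.
\]
For every $q>0$, $(1+|y|)^qf_{n,\theta}(y)\le e^{-nc_0+o(n)}$ uniformly outside $\mathcal D$.

\item[(A3)] (Identifiability) We have $x_n\to x_*$. The function $\theta\mapsto I_\theta(x_*)$ has a unique minimiser $\theta_*$, which is interior to $\Theta$, with minimum $I_*<c_0$ and positive definite Hessian $J$. The prior density is bounded, and is continuous and positive at $\theta_*$.
\end{itemize}

Assumptions (A1) and (A2) are discussed in Section 4. Assumption (A3) covers incompatible summaries, for which $I_*>0$, as well as correct specification and local mis-specification, for which $I_*=0$.

Fix $c_1<c_0$. For pairs $(\theta,x)$ with $I_\theta(x)\le c_1$, put
\[
s=nI_\theta(x),\qquad p(s)=\frac{e^{-s}}{\sqrt{1+s}},\qquad \Delta=s-\ell,\quad\text{where }mp(\ell)=1.
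\]
Then $\ell>1/2$, and $\log\{mp(s)\}$ lies between $-\Delta$ and $-3\Delta/2$. The convex hull of the replicates is roughly the set $\{nI_\theta\le\ell\}$, so $\Delta$ measures how far outside it $x$ lies.

\subsection{Behaviour of the Expected Likelihood}
In this subsection (A1) and (A2) hold, $n\to\infty$, and $\theta$, $x$ and $m$ may vary with $n$ subject to $I_\theta(x)\le c_1$. Bounds hold for all large $n$, with positive constants $c$ and $C$. All statements are also valid along subsequences.

\begin{lemma}\label{lem:feas}
We have $F_n(\theta,x)\le Cmp(s)$. If $mp(s)$ is bounded away from zero, so is $F_n(\theta,x)$. If $mp(s)\to\infty$, then $F_n(\theta,x)\to1$.
\end{lemma}

The entropy factor must be controlled when one replicate is an outlier. Let $Z_i=\sqrt n\{Y_i-\mu(\theta)\}$. Let $W(z)$ be $(1+|z|)^{-r/m}$ times the value of $W$ when $Z_1$ is replaced by $z$.

\begin{lemma}\label{lem:ent}
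There is $\gamma>1$ such that $\sup_zE_\theta W(z)^\gamma\le C$, and if $\nu_-=0$ any $\gamma>1$ will do. If $m\to\infty$ and $\theta$ converges, then for every sequence $z_n$, $W(z_n)$ converges in probability to a positive constant which depends only on the limit of $\theta$. Both statements also hold for $W$ itself.
\end{lemma}

Next, inside the typical hull the expected abcEl likelihood is far flatter than the true likelihood, which varies like $e^{-s}$.

\begin{lemma}\label{lem:in}
If $\Delta\to-\infty$ and $\theta$ converges, then $c|\Delta|/\ell\le L_n(\theta,x)\le C|\Delta|/\ell$. The constants depend on the sequence only through the limit of $\theta$.
\end{lemma}

Outside the hull the two likelihoods differ only by a slowly changing factor.

\begin{theorem}\label{thm:out}
Let $v=x-\mu(\theta)$. Suppose that $\Delta\to\infty$ and that
\begin{equation}\label{eq:prof}
(\theta,\ x,\ v/|v|,\ \ell/s,\ 1/m)
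\end{equation}
converges. Then $L_n(\theta,x)=\{K+o(1)\}\,\Gamma\,f_{n,\theta}(x)$, where
\[
\Gamma=mn^{-r/2}\Big(\frac{\ell}{\Delta}\Big)^{(r-1)/2}s^{-(r+2)(m-1)/(2m)},
\]
and $K\in(0,\infty)$ depends on the sequence only through the limit of \eqref{eq:prof}.
\end{theorem}

\subsection{A Criterion for Exactness}
Let $\hat\theta_n$ minimise $I_\theta(x_n)$, and let $s_n=nI_{\hat\theta_n}(x_n)$. The following is our main result.

\begin{theorem}\label{thm:main}
Under (A1)--(A3), for any sequence $m=m(n)$, the following are equivalent.
\begin{itemize}
\item[(a)] $\|\hat\Pi_n-\Pi_n\|_{TV}\to0$.
\item[(b)] $\|\hat\Pi_n-N\{\hat\theta_n,(nJ)^{-1}\}\|_{TV}\to0$.
\item[(c)] $me^{-s_n}/\sqrt{1+s_n}\to0$.
\item[(d)] $\sup_{\theta\in\Theta}F_n(\theta,x_n)\to0$.
\end{itemize}
\end{theorem}

In the two corollaries $x_n$ is random, and both the convergence in (A3) and exactness are meant in probability.

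\begin{corollary}\label{cor:1}
Assume (A1)--(A3).
\begin{itemize}
\item[(i)] If $I_*>0$, the abcEl posterior is exact when $\limsup n^{-1}\log m<I_*$, and in particular for fixed $m$. It is not exact when $\limsup n^{-1}\log m>I_*$.
\item[(ii)] For fixed $m$, it is exact if and only if $\sqrt n\min_\theta|x_n-\mu(\theta)|\to\infty$ in probability.
\item[(iii)] If the data come from the model, it is not exact for any choice of $m(n)$.
\end{itemize}
\end{corollary}

\subsection{Exactness by Deliberate Mis-specification}
A model can be made wrong without changing the true posterior. Append to each simulated summary an independent $N(0,1/n)$ coordinate, and declare the observed value of that coordinate to be $a_n/\sqrt n$.

\begin{corollary}\label{cor:2}
Suppose the original summaries satisfy (A1)--(A3), where now $r=1$ is allowed and $m>r+1$. If $a_n=o(\sqrt n)$ and $a_n^2/2-\log m\to\infty$, then the abcEl posterior for the extended summaries merges in total variation with the true posterior given the original summaries, and with $N\{\hat\theta_n,(nJ)^{-1}\}$. If the data come from the model at $\theta_o$, then also $\sqrt n(\hat\theta_n-\theta_o)\to N(0,J^{-1})$ in law, so that equal-tailed credible intervals have asymptotically correct coverage.
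\end{corollary}

This gives a Bernstein--von Mises theorem under correct specification with no change to the algorithm. For fixed $m$, the sequence $a_n$ may diverge arbitrarily slowly.

\section{Illustrative Examples}

\subsection{Normal distribution}
Consider the $N(\theta,1)$ model with the first two raw moments as summaries, which is one of the examples of \citet{cgnp20}. Write $V=y_2-y_1^2$. The normal and chi-squared laws of the sample mean and variance give, for $V>0$,
\[
f_{n,\theta}(y)=\gamma_n\,nV^{-3/2}e^{-nI_\theta(y)},\qquad I_\theta(y)=\tfrac12\{(y_1-\theta)^2+V-1-\log V\},
\]
where $\gamma_n$ has a positive limit. The Hessian of $I_\theta$ is positive definite, and $V^{-3/2}e^{-3I_\theta(y)}$ is bounded and decays faster than any power of $|y|$. So (A1) and (A2) hold for every $c_0$.

Let the data be i.i.d.\ with mean interior to $\Theta$ and variance $\sigma_o^2>0$. The true posterior is asymptotically $N(\bar X,1/n)$, and $I_*=(\sigma_o^2-1-\log\sigma_o^2)/2$. By Corollary \ref{cor:1}, abcEl with fixed $m$ is exact whenever $\sigma_o^2\ne1$, and is not exact when the data are $N(\theta_o,1)$.

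The synthetic likelihood behaves in the opposite way. With exact moments and $u=(y_1-\theta)^2$, its logarithm is $-n(Vu+u^2/2)/2$ plus a term free of $\theta$. Its posterior is asymptotically $N\{\bar X,1/(n\sigma_o^2)\}$, which is exact only when $\sigma_o^2=1$.

\subsection{Sample averages}
Let the summary be an average of $n$ i.i.d.\ vectors with cumulant generating function $\kappa_\theta(\tau)$. Suppose the set of $(\theta,\tau)$ with $\tau\cdot\nabla\kappa_\theta(\tau)-\kappa_\theta(\tau)\le c_0$ is compact, that $\kappa$ is smooth near it, and that the local central limit theorem for densities holds uniformly over the corresponding exponentially tilted laws. Then (A1) holds with $I_\theta$ the Legendre transform of $\kappa_\theta$, and the first part of (A2) is the classical saddlepoint approximation \citep{daniels,jensen}. For $y\notin D_\theta$, let $y'$ be the boundary point of $D_\theta$ on the segment from $\mu(\theta)$ to $y$. Tilting to $y'$ gives $f_{n,\theta}(y)\le Cn^{r/2}\exp(-nc_0-cn|y-y'|)$, which implies the second part.

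A Legendre transform is always convex, so for averages convexity places no limit on the size of the mis-specification. The limit $\theta_*$ is determined by the whole rate function, although the algorithm may use only a handful of replicates at each step.

\subsection{A non-convex rate function}
The conclusion can fail when $x_*$ lies beyond the region where the rate function is convex. Let $Y=(A,B+e^A)$, where $A\sim N(\theta,1/n)$ and $B\sim N(0,1/n)$ are independent. The rate function is $\{(y_1-\theta)^2+(y_2-e^{y_1})^2\}/2$, and (A1) and (A2) hold for small $c_0$. Take a uniform prior on $[-1,12]$, fixed $m$, $\nu_-=0$ and $x_n=(0,e^{20})$. The true posterior concentrates at zero.

If $|\theta|\le1$, feasibility needs a replicate with $A\ge19$ or $B\ge18$. This has probability at most $2me^{-162n}$, so $L_n\le Ce^{-161n}$ by Lemma \ref{lem:ent} and H\"older's inequality.

Now take $m$ distinct points on the curve $y_2=e^{y_1}$, one with $y_1=-1$, one with $y_1=24$, and the rest with $y_1$ close to $11.5$. Since $e^{24}/25>e^{20}$, their hull contains $x_n$ in its interior. When the replicates lie in small disjoint balls about these points, $RW\ge c$. For $\theta$ near $11.5$ this event has probability at least $e^{-157n}$, because $12.5^2<157$. Hence $\hat\Pi_n([-1,1])\le Ce^{-4n}$. The two posteriors are asymptotically singular, although condition (d) of Theorem \ref{thm:main} holds.

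\section{Discussion}

We have characterised when the abcEl posterior is asymptotically the true one. The result has a favourable side. Under incompatibility the method has the right target without a tolerance, a choice of distance or a normal approximation, and one artificial summary extends this to correctly specified models.

It also has an unfavourable side. A proposal can be accepted only if it is feasible. By Theorem \ref{thm:main}, no choice of $m$ or of the proposal distribution gives both exactness and an acceptance rate bounded away from zero. Under fixed mis-specification and subexponential $m$, that rate is exponentially small in $n$. The slow mixing seen with hard-to-match summaries is thus a real computational obstacle, but it need not indicate a wrong target.

Our analysis concerns the stationary distribution with fresh replicates, for fixed $r$ and $k$. It does not cover discrete or heavy-tailed summaries, and it gives no rate of convergence. Choosing $a_n$ in finite samples would require such a rate.

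\appendix
\section*{Appendix}

We drop the subscript $\theta$, write $f=f_{n,\theta}$, and put
\[
\tau=\nabla I(x),\quad\sigma=n\tau\cdot v,\quad T(y)=n\tau\cdot(y-x),\quad T_i=T(Y_i),\quad\beta=1-1/m.
\]
Constants may depend on $c_1$. By (A1), for $y\in D$,
\begin{equation}\label{eq:conv}
nI(y)-s-T(y)\asymp n|y-x|^2,\qquad s\asymp\sigma\asymp n|v|^2\asymp n|\tau|^2.
\end{equation}
Thus $f(y)\le Cn^{r/2}\exp\{-s-T(y)-cn|y-x|^2\}$ on $D$. Integrate along $\tau$ and along $\tau^\perp$, as in the tilting argument of \citet{br}. For $s\ge1/2$ and all real $t$ this gives
\begin{equation}\label{eq:tail}
\begin{gathered}
\Pr(T_1>t,\ Y_1\in D)\le Ce^{-t}p(s),\\
E\big[(1+T_1+\sqrt n|Y_1-x|)^2;\ T_1\ge0,\ Y_1\in D\big]\le Cp(s).
\end{gathered}
\end{equation}
By (A2), for each $q$,
\begin{equation}\label{eq:far}
E[(1+|Y_1|)^q;\ Y_1\notin D]\le e^{-nc_0+o(n)}\le e^{-s-cn}.
\end{equation}

By (A1) and (A2), the density of $Z_i$ is at most $C_q(1+|z|)^{-q}$ for each $q$. If $\theta$ converges, it converges locally uniformly to the $N(0,\Sigma)$ density, where $\Sigma^{-1}$ is the limiting Hessian of $I$ at $\mu$.

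Let $U_i=\sigma/(1+T_i^-)$, where $T_i^-=\max(-T_i,0)$, and let $U=\prod_{i\ge2}U_i^{1/m}$. We have $T_i=-\sigma+\sqrt n\,\tau\cdot Z_i$. Considering separately whether or not $\sqrt n|\tau\cdot Z_i|\le\sigma/2$, we get $U_i+U_i^{-1}\le C(1+|Z_i|^2)$ for $s\ge1$. By H\"older's inequality all moments of $U$ are bounded. If $s\to\infty$, then $E|\log U_i|\to0$, so $U\to1$ in probability.

\medskip
\noindent{\it Proof of Lemma \ref{lem:feas}.}
Feasibility requires some $T_i\ge0$. So the upper bound follows from \eqref{eq:tail} and \eqref{eq:far} when $s\ge1/2$, and it is trivial otherwise.

The set $\{y:\sqrt n|y-x|\le1,\ |T(y)|\le1\}$ is symmetric about $x$ and has volume at least $cn^{-r/2}(1+s)^{-1/2}$. On it $f\ge cn^{r/2}e^{-s}$. Hence every closed half-space containing $x$ has probability at least $cp(s)$.

\citet{hlo} prove the following. If every closed half-space containing $x$ has probability at least $\alpha>0$, then for some $N\le(3r+1)/\alpha$ the hull of $N$ independent draws contains $x$ with probability at least $1/2$. Here $N\le C/p(s)$. Splitting the replicates into blocks of size $N$ gives $F_n\ge1-2^{-\lfloor m/N\rfloor}$. If $m<N$, choose $m$ of $N$ draws at random. Carath\'eodory's theorem then gives $F_n\ge\frac12\binom m{r+1}/\binom N{r+1}\ge c(m/N)^{r+1}$. Both remaining claims follow.\hfill$\square$

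\medskip
\noindent{\it Proof of Lemma \ref{lem:ent}.}
Set $Z_1=z$, $V_j=m\rho_{j,1}^r/(1+|z|)^r$ and
\[
W_j=V_j^{1/m}\prod_{i\ge2}(m\rho_{j,i}^r)^{1/m}.
\]
Then $W(z)=\prod_jW_j^{\nu_j}\le W_k^{1+\nu_-}W_1^{-\nu_-}$.

We first bound $W_k$. Let $Z^*=\max_{2\le i\le k+2}|Z_i|$, so that $V_k\le m(1+Z^*)^r$. For $i\ge2$ let $\rho_i'$ be the $k$th nearest neighbour distance of $Z_i$ within $Z_2,\ldots,Z_m$. Then $\rho_{k,i}\le\rho_i'\le|Z_i|+Z^*$. No point lies in $k+1$ of the open balls with centres $Z_i$ and radii $\rho'_i/2$, since otherwise the centre $Z_i$ of the largest would have $k$ neighbours closer than $\rho_i'$. Integrating $(1+|\cdot|)^{-r-1}$ over these balls gives
\begin{equation}\label{eq:pack}
\sum_{i\ge2}(\rho_i')^rB_i^{-r-1}\le C,\qquad B_i=1+2|Z_i|+Z^*.
\end{equation}
By the arithmetic--geometric mean inequality, $W_k\le C(1+Z^*)\prod_{i\ge2}B_i^{(r+1)/m}$. So all moments of $W_k$ are bounded.

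We next bound $1/W_1$. For $i\ge2$ let $\rho_i^<$ and $\rho_i^>$ be the distances from $Z_i$ to $\{z,Z_2,\ldots,Z_{i-1}\}$ and to $\{z,Z_{i+1},\ldots,Z_m\}$. Then $\rho_{1,i}=\min(\rho_i^<,\rho_i^>)$. Since the density of $Z_i$ is bounded, the inequality
\begin{equation}\label{eq:small}
\Pr(V\le t)\le Ct\qquad(t>0)
\end{equation}
holds for $V=m(\rho_i^<)^r$ conditionally on the earlier points, and for $V=m(\rho_i^>)^r$ conditionally on the later ones. It also holds for $V=V_1$, because the density is at most $C(1+|z|)^{-r}$ within distance $(1+|z|)/2$ of $z$.

Let $m_0$ be the smallest permitted $m$, and choose $b$ with $\nu_-<b<m_0/3$. By \eqref{eq:small}, $E\max(1,1/V)^{3b/m_0}\le C$. By Jensen's inequality, $E\max(1,1/V)^{3b/m}\le C^{m_0/m}$. Apply H\"older's inequality to the three groups of factors, and condition successively within the two long products. This gives $EW_1^{-b}\le C$. One more use of H\"older's inequality proves the moment bound for any $\gamma>1$ with $\gamma\nu_-<b$.

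Now let $m\to\infty$. The bounds above give $V_j^{1/m}\to1$ in probability. Let $\eta_i=\log(m\rho_{j,i}^r)$ for $i\ge2$. These variables are exchangeable. By \eqref{eq:pack} and the Cauchy--Schwarz inequality $Ee^{\eta_i/2}\le C$, and $e^{\eta_i}$ satisfies \eqref{eq:small}. So all moments of $\eta_i$ are bounded.

Given distinct values of $Z_2$ and $Z_3$, the numbers of the points $Z_4,\ldots,Z_m$ within distances $(t_2/m)^{1/r}$ and $(t_3/m)^{1/r}$ of them converge to independent Poisson variables. The means are determined by the limiting normal density. The point $z_n$ lies in one of these two balls with probability $O(1/m)$. Hence $(\eta_2,\eta_3)$ converges in law to an independent pair whose law depends only on $\Sigma$ and $j$. It follows that $m^{-1}\sum_{i\ge2}\eta_i$ converges in mean square to a constant, which proves the second claim. The statements for $W$ follow by integrating over $Z_1$.\hfill$\square$

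\medskip
\noindent{\it Proof of Lemma \ref{lem:in}.}
Here $m\to\infty$ and $s<\ell$. Fix $c_2\in(c_1,c_0)$, and let $\epsilon=\delta|\Delta|/\ell$ for a small constant $\delta$. Each vertex $y$ of the cube $x+\epsilon v+\epsilon n^{-1/2}[-1,1]^r$ has $I(y)\le c_2$. By \eqref{eq:conv} it also has
\[
nI(y)\le s+C\epsilon(1+s)\le\ell-|\Delta|/2.
\]
By Lemma \ref{lem:feas}, with $c_2$ in place of $c_1$, the hull contains the cube with probability tending to one. Since $\sqrt n(\bar Y-\mu)\to0$ in probability, it also contains $x+\epsilon(x-\bar Y)$ with probability tending to one. On that event \eqref{eq:low} gives $R\ge\epsilon/(1+\epsilon)$. The lower bound follows from Lemma \ref{lem:ent}.

If $s\le\ell c_1/c_2$, the upper bound follows from $L_n\le EW\le C$. Otherwise $\sigma\asymp\ell$ and $\ell<c_2n$. Let $T^*=\max(0,T_1,\ldots,T_m)$. Taking $\phi=1+T^*-T$ in \eqref{eq:up} gives
\[
R\le(1+T^*)\,\sigma^{-1}U_1^{1/m}U.
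\]
By \eqref{eq:tail}, the probability that some $Y_i\in D$ has $T_i>t$ is at most $Ce^{2|\Delta|-t}$. By \eqref{eq:far}, $mE[|T_1|^q;Y_1\notin D]\to0$. Hence $E(T^*)^q\le C_q|\Delta|^q$ for each $q$, and H\"older's inequality completes the proof.\hfill$\square$

\medskip
The proof of Theorem \ref{thm:out} views the replicates from the point $x$. Assume the hypotheses of that theorem. Let $P$ be the projection onto $\tau^\perp$ along $v$, which has bounded norm by \eqref{eq:conv}. We identify $\tau^\perp$ with its limit through rotations which tend to the identity. Put
\[
\omega(l)=\Big\{\frac{l}{s(s-l)}\Big\}^{1/2},\qquad\omega=\omega(\ell),\qquad\text{so that}\quad\frac c\Delta\le\omega\le\Delta^{-1/2}.
\]
For $T(y)<0$ define $\xi(y)\in\tau^\perp$ by
\begin{equation}\label{eq:xi}
x-y=|T(y)|\Big\{\frac v\sigma+\frac{\omega\,\xi(y)}{\sqrt n}\Big\},\qquad\text{that is,}\qquad\xi(y)=\frac{\sqrt n\,P(x-y)}{\omega|T(y)|}.
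\end{equation}
This is a projective map, so it preserves convex hulls. For $0<l<s$ let $S(l)$ be the image under $\xi$ of $\{nI\le l\}$, on which $T<0$ by \eqref{eq:conv}.

\begin{lemma}\label{lem:shape}
If $l-\ell=o\{\min(\ell,\Delta)\}$, then $S(l)$ converges in the Hausdorff metric to an $(r-1)$-dimensional convex body $S$. This body has the origin in its relative interior and depends only on the limit of \eqref{eq:prof}. Moreover, for $0\le u\le\Delta/2$, the set $S(\ell+u)$ lies within distance $C\sqrt{1+u}$ of the origin.
\end{lemma}

\noindent{\it Proof.}
Let $\bar v=v/|v|$, $\psi(\eta)=I(\mu+|v|\eta)/I(x)$ and $b=\nabla\psi(\bar v)$. The functions $\psi$ are uniformly strongly convex and converge in $C^2$ near $\{\psi\le1\}$. The limit is quadratic if $v\to0$. With $\lambda=l/s$,
\[
\frac{\omega}{\omega(l)}S(l)=\frac{|v|}{\sqrt{I(x)}}\Big(\frac{1-\lambda}\lambda\Big)^{1/2}A_\lambda,\qquad A_\lambda=\Big\{\frac{P(\bar v-\eta)}{b\cdot(\bar v-\eta)}:\psi(\eta)\le\lambda\Big\}.
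\]
The factor $|v|/\sqrt{I(x)}$ has a positive limit. We claim that whenever $\lambda$ converges in $[0,1]$, the right side converges to a convex body with the origin in its relative interior.

If the limit of $\lambda$ is in $(0,1)$, this holds because the level sets converge and $b\cdot(\bar v-\eta)\ge1-\lambda$. If $\lambda\to0$, then $\lambda^{-1/2}\{\psi\le\lambda\}$ converges to a centred ellipsoid. Since $P\bar v=0$, so does $\lambda^{-1/2}A_\lambda$.

Finally let $\epsilon=1-\lambda\to0$. A point $\zeta\in\tau^\perp$ lies in $\sqrt\epsilon A_\lambda$ if and only if, for some $t>0$,
\[
\psi\big(\bar v-t\sqrt\epsilon\,\zeta-t\epsilon\,\bar v/(b\cdot\bar v)\big)\le1-\epsilon.
\]
Strong convexity then forces $1+ct^2|\zeta|^2\le t$, so $|\zeta|\le C$ and $t\le C|\zeta|^{-2}$. For bounded $t$ and $\zeta$ the condition reads $-t+\frac12t^2\zeta^T\psi''(\bar v)\zeta+o(1)\le-1$. So $\sqrt\epsilon A_\lambda$ converges to the limit of the ellipsoids $\{\zeta\in\tau^\perp:\zeta^T\psi''(\bar v)\zeta\le1/2\}$. This proves the claim.

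The first assertion follows because $\omega(l)/\omega\to1$ and $(l-\ell)/s\to0$. By compactness the claim also shows that $\omega S(l)/\omega(l)$ is bounded uniformly in $l$. Since $\omega(\ell+u)^2\le2(1+2u)\omega^2$, the second assertion follows.\hfill$\square$

\medskip
\noindent{\it Proof of Theorem \ref{thm:out}.}
By symmetry, $L_n=mE[RW;\ T_1=\max_iT_i>0]$. Note that
\begin{equation}\label{eq:order}
\Gamma f(x)\asymp mp(s)\,\omega^{r-1}s^{r/(2m)-\beta}.
\end{equation}

\emph{Step 1: the other replicates.} Let $G_0$ be the event that $T_i\le-\Delta/2$ for all $i\ge2$. By \eqref{eq:tail} and \eqref{eq:far}, $\Pr(G_0^c)\le Ce^{-\Delta/2}$. On $G_0$ put $\xi_i=\xi(Y_i)$ and $M=\max_{i\ge2}|\xi_i|$.

Let $h(\e,l)$ be the support function of $S(l)$ at a unit vector $\e\in\tau^\perp$. When $T(y)<0$, the inequality $\e\cdot\xi(y)>h(\e,l)$ says that $y$ lies in the half-space
\[
\{y:\sqrt n\,\e\cdot P(x-y)+\omega h(\e,l)T(y)>0\}.
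\]
This half-space misses $\{nI\le l\}$, and its boundary touches that set. So it is the tangent half-space at a point $x'$ with $nI(x')=l$. Applying \eqref{eq:tail} and \eqref{eq:far} at $x'$ bounds its probability by $Cp(l)$ for $l\ge\ell$. Hence
\begin{equation}\label{eq:supp}
\Pr\Big\{G_0,\ \max_{i\ge2}\e\cdot\xi_i>h(\e,\ell+u)\Big\}\le Ce^{-u}\qquad(0\le u\le\Delta/2).
\end{equation}
Let $G=G_0\cap\{M\le C_1\sqrt\Delta\}$ for a large constant $C_1$. Use \eqref{eq:supp} for an orthonormal basis and its negatives, together with Lemma \ref{lem:shape}. This gives
\begin{equation}\label{eq:G}
\Pr(G^c)\le Ce^{-\Delta/2},\qquad\Pr(G,\ M\ge t)\le Ce^{-ct^2}\quad(t\ge0).
\end{equation}

\emph{Step 2: negligible terms.} If $T_1=\max_iT_i>0$, then \eqref{eq:up} with $\phi=1+T_1-T$ gives $R\le(1+T_1)\sigma^{-\beta}U$. By Lemma \ref{lem:ent} and H\"older's inequality, for every event $B$ determined by $Y_2,\ldots,Y_m$,
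\begin{equation}\label{eq:ui}
\sup_zE[UW(z);B]\le C\Pr(B)^c.
\end{equation}
Also $W=(1+|Z_1|)^{r/m}W(Z_1)$, where $r/m<1$ and $1+|Z_1|\le C\sqrt s(1+\sqrt n|Y_1-x|)$.

Condition on $Y_1$. By \eqref{eq:far}, the event $Y_1\notin D$ contributes at most $me^{-s-cn}$ to $L_n$. By \eqref{eq:tail} and \eqref{eq:G}, the event $G^c\cap\{Y_1\in D\}$ contributes at most $Cmp(s)s^{r/(2m)-\beta}e^{-c\Delta}$. Since $\omega\ge c/\Delta$ and $\Delta\le s\le c_1n$, both are negligible compared with \eqref{eq:order}.

\emph{Step 3: reduction to $r-1$ constraints.} Write the value of $Y_1$ as
\[
y=x+t\Big(\frac v\sigma+\frac{\omega\zeta}{\sqrt n}\Big),\qquad t=T(y)>0,\quad\zeta\in\tau^\perp,
\]
so that $dy=(n|\tau|)^{-1}(t\omega/\sqrt n)^{r-1}dt\,d\zeta$. On $G$ every feasible $w$ has $w_1>0$. Put $w_i'=w_i|T_i|/(w_1t)$ for $i\ge2$. By \eqref{eq:xi}, the constraints on $w$ are equivalent to
\[
w_i'\ge0,\quad\sum_{i\ge2}w_i'=1,\quad\sum_{i\ge2}w_i'\xi_i=\zeta,\quad w_1=\Big(1+t\sum_{i\ge2}\frac{w_i'}{|T_i|}\Big)^{-1}.
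\]
The objective becomes $mw_1t^\beta\prod_{i\ge2}(w_i'/|T_i|)^{1/m}$. Let $R'(\zeta)=R(\zeta;\xi_2,\ldots,\xi_m)$. Since $|T_i|\ge\Delta/2$, it follows that
\[
R=\chi\,m(m-1)^{-\beta}(t/\sigma)^\beta\,U\,R'(\zeta)^\beta,\qquad(1+2t/\Delta)^{-1}\le\chi\le1+2/\Delta.
\]
With $z_1=\sqrt n(y-\mu)$, the remaining part of $L_n$ is therefore
\begin{equation}\label{eq:main}
f(x)\,\frac{m^2\,\omega^{r-1}(\sqrt n|v|)^{r/m}}{(m-1)^\beta\,n^{r/2}\,\sqrt n|\tau|\,\sigma^\beta}\int_0^\infty\!\!\int_{\tau^\perp}t^{r-1+\beta}A(t,\zeta)\,Q(t,\zeta)\,d\zeta\,dt,
\end{equation}
where
\[
A=1_{\{y\in D\}}\frac{f(y)}{f(x)}\Big(\frac{1+|z_1|}{\sqrt n|v|}\Big)^{r/m},\qquad Q=E\big[\chi\,U\,R'(\zeta)^\beta\,W(z_1);\ G\big].
\]
The ratios $n|v|^2/s$, $n|\tau|^2/s$ and $\sigma/s$ have positive limits determined by the limit of \eqref{eq:prof}. Hence so does the fraction in \eqref{eq:main} divided by $\Gamma$.

For fixed $(t,\zeta)$ we have $\sqrt n|y-x|\to0$, so $A\to e^{-t}$ by (A2) and \eqref{eq:conv}. Moreover $A\le Ce^{-t}(1+t)(1+|\zeta|)$. Since $R'(\zeta)=0$ for $|\zeta|>M$, the bounds \eqref{eq:G} and \eqref{eq:ui} give $Q\le Ce^{-c|\zeta|^2}$. By dominated convergence, it remains to show that $Q$ has a pointwise limit which is determined by the limit of \eqref{eq:prof} and is positive for $\zeta$ near zero. The variables inside $Q$ are uniformly integrable, $\Pr(G)\to1$, and $\chi U\to1$ in probability. So it is enough to find the limit law of $R'(\zeta)^\beta W(z_1)$. We use
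\begin{equation}\label{eq:xii}
\xi_i=-\frac{PZ_i}{\omega\sigma}\{1+o_p(1)\},\qquad\omega\sigma=\frac\sigma s\Big(\frac{\ell s}\Delta\Big)^{1/2}.
\end{equation}

\emph{Step 4: fixed $m$.} Here $\omega\sigma$ has a positive limit, and $Z_2,\ldots,Z_m$ converge in law to independent normal vectors. Since $|z_1|\to\infty$ and $m\ge k+2$, the point $z_1$ is, with probability tending to one, not among the $k$ nearest neighbours of any other point. Also $\rho_{j,1}/(1+|z_1|)\to1$ in probability. So $W(z_1)$ converges in law, jointly with the $\xi_i$, to a positive function of the limiting normal vectors.

The function $R$ is continuous at configurations where $\zeta$ is outside the hull. It is also continuous where $\zeta$ is interior to the hull, since the constraints then have full rank and the optimal weights are positive. The remaining configurations have probability zero in the limit. The limits of the $\xi_i$ are $m-1\ge r$ non-degenerate normal vectors in dimension $r-1$, so their hull has $\zeta$ in its interior with positive probability. Thus $Q$ has a positive limit of the required kind.

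\emph{Step 5: $m\to\infty$.} By Lemma \ref{lem:ent}, $W(z_1)$ converges in probability to a positive constant. We show that
\begin{equation}\label{eq:tent}
R'(\zeta)\to(1-\|\zeta\|_S)_+\quad\text{in probability},
\end{equation}
where $\|\cdot\|_S$ is the gauge of $S$. Since $\ell\to\infty$, \eqref{eq:xii} and \eqref{eq:G} give $E[|\xi_2|;G]\to0$. So the average of the $|\xi_i|$ tends to zero in probability. Choose $u\to\infty$ with $u=o\{\min(\ell,\Delta)\}$.

Let $0<\alpha<1-\|\zeta\|_S$. Choose finitely many interior points of $S$ whose hull is a neighbourhood of $\zeta/(1-\alpha)$. By Lemma \ref{lem:shape} they eventually lie in $S(\ell-u)$. They are thus images of points with $nI\le\ell-u$. By Lemma \ref{lem:feas}, those points lie in $\operatorname{conv}(Y_2,\ldots,Y_m)$ with probability tending to one. So, with probability tending to one, the hull of the $\xi_i$ contains $(\zeta-\alpha\bar\xi)/(1-\alpha)$, and \eqref{eq:low} gives $R'(\zeta)\ge\alpha$.

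For the upper bound, choose a unit vector $\e$ with $\e\cdot\zeta=h\|\zeta\|_S$, where $h>0$ is the support function of $S$ at $\e$. Let $\epsilon>0$ and $\phi(\xi)=h+2\epsilon-\e\cdot\xi$. By \eqref{eq:supp} and Lemma \ref{lem:shape}, all $\phi(\xi_i)\ge\epsilon$ with probability tending to one. The logarithm is Lipschitz on $[\epsilon,\infty)$, so the geometric mean of the $\phi(\xi_i)$ tends to $h+2\epsilon$. By \eqref{eq:up},
\[
R'(\zeta)\le\{1-h\|\zeta\|_S/(h+2\epsilon)\}_++o_p(1).
\]
Since $\epsilon$ is arbitrary, this proves \eqref{eq:tent} and the theorem.\hfill$\square$

\medskip
\noindent{\it Proof of Theorem \ref{thm:main}.}
Take $c_1\in(I_*,c_0)$. Write $s(\theta)=nI_\theta(x_n)$, $\Delta_n=s_n-\ell$, $\theta_h=\hat\theta_n+h/\sqrt n$ and $j(h)=h^TJh/2$. We suppress the argument $x_n$. Condition (c) says that $\Delta_n\to\infty$.

By (A1) and (A3), $\hat\theta_n\to\theta_*$ and $s_n/n\to I_*$. There are a ball $\mathcal N$ about $\theta_*$ and $\delta\in(0,c_1-I_*)$ such that, for large $n$, $I_\theta(x_n)\le c_1$ on $\mathcal N$ and $I_\theta(x_n)>I_*+\delta$ off $\mathcal N$, and
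\begin{equation}\label{eq:lan}
s(\theta_h)-s_n\to j(h),\qquad s(\theta_h)-s_n\ge c|h|^2\quad(\theta_h\in\mathcal N).
\end{equation}
By (A2), dominated convergence and Scheff\'e's lemma, $\Pi_n$ merges in total variation with $N\{\hat\theta_n,(nJ)^{-1}\}$. So (a) and (b) are equivalent.

For $\theta\notin\mathcal N$, feasibility requires a replicate outside the convex set $\{I_\theta\le I_*+\delta\}$. Condition on that replicate, and use (A2) and Lemma \ref{lem:ent}. This gives
\begin{equation}\label{eq:off}
\sup_{\theta\notin\mathcal N}\{F_n(\theta)+L_n(\theta)\}\le me^{-n(I_*+\delta)+o(n)}.
\end{equation}
Under (c) we have $m\le e^{nI_*+o(n)}$, so \eqref{eq:off} and Lemma \ref{lem:feas} give (d). Conversely, (d) implies (c) by Lemma \ref{lem:feas} at $\hat\theta_n$.

The vector \eqref{eq:prof} ranges over a bounded set. Hence Theorem \ref{thm:out} yields constants $C$ and $\Delta_0>0$ such that, for large $n$,
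\begin{equation}\label{eq:two}
C^{-1}\le\frac{L_n(\theta)}{\Gamma(\theta)f_{n,\theta}(x_n)}\le C\qquad\text{if }\theta\in\mathcal N\text{ and }s(\theta)-\ell\ge\Delta_0.
\end{equation}

Assume (c). To prove (b) we may pass to a subsequence along which \eqref{eq:prof} converges at $\theta=\hat\theta_n$. By the implicit function theorem $\mu$ is Lipschitz near $\theta_*$. Moving from $\hat\theta_n$ to $\theta_h$ therefore changes $v$ by $O(n^{-1/2})$, while $\sqrt n|v|\to\infty$. It changes $s$ and $\Delta$ by $O(1)$. So the limit of \eqref{eq:prof} is unchanged, and $\Gamma(\theta_h)/\Gamma(\hat\theta_n)\to1$. By Theorem \ref{thm:out},
\[
L_n(\theta_h)/L_n(\hat\theta_n)\to e^{-j(h)}.
\]
Since $\Gamma$ decreases in $s$, \eqref{eq:lan} and \eqref{eq:two} bound this ratio by $Ce^{-c|h|^2}$ on $\mathcal N$. Since $L_n(\hat\theta_n)=me^{-nI_*+o(n)}$, \eqref{eq:off} shows that the ratio is exponentially small off $\mathcal N$. Dominated convergence and Scheff\'e's lemma give (b).

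Finally, suppose that (a) holds and (c) fails. Pass to a subsequence along which $\Delta_n\to\Delta_*\in[-\infty,\infty)$. Let $q_n(h)=\hat\Pi_n(\theta_h)/\Pi_n(\theta_h)$. By (a), $q_n\to1$ in measure on bounded sets. Along a further subsequence, $q_n(h)\to1$ for all $h$ in a set $H$ of full measure. Take $h_1,h_2\in H$. Then $q_n(h_1)/q_n(h_2)\to1$, and this ratio involves neither the prior nor the normalising constants.

If $\Delta_*$ is finite, choose $h_1,h_2$ with $\Delta_0-\Delta_*<j(h_1)<j(h_2)$. By \eqref{eq:two},
\[
1=\lim\frac{q_n(h_1)}{q_n(h_2)}\ge C^{-2}\Big\{\frac{\Delta_*+j(h_2)}{\Delta_*+j(h_1)}\Big\}^{(r-1)/2}.
\]
If $\Delta_*=-\infty$, Lemma \ref{lem:in} and (A2) give
\[
1=\lim\frac{q_n(h_1)}{q_n(h_2)}\le Ce^{j(h_1)-j(h_2)}.
\]
In both cases $C$ is free of $h_1$ and $h_2$. Since $r\ge2$, taking $|h_2|$ large gives a contradiction.\hfill$\square$

\medskip
\noindent{\it Proof of Corollary \ref{cor:1}.}
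Apply Theorem \ref{thm:main} along almost surely convergent subsequences. It shows that exactness in probability is equivalent to $mp(s_n)\to0$ in probability. Part (i) follows from $s_n/n\to I_*$. Part (ii) follows from $I_\theta(x)\asymp\min\{1,|x-\mu(\theta)|^2\}$. In part (iii), with $\theta_o$ the true value, $s_n\le nI_{\theta_o}(x_n)=O_p(1)$.\hfill$\square$

\medskip
\noindent{\it Proof of Corollary \ref{cor:2}.}
The extended model satisfies (A1) and (A2) with the same $c_0$ and rate function $I_\theta(y)+y_{r+1}^2/2$. The extended observation converges to $(x_*,0)$, so (A3) holds. The true posterior, $\hat\theta_n$ and $J$ are unchanged, while $s_n$ increases by $a_n^2/2$. So condition (c) of Theorem \ref{thm:main} holds.

Under correct specification, $\theta_*=\theta_o$ and $\sqrt n\{x_n-\mu(\theta_o)\}\to N(0,\Sigma)$ in law. Let $\dot\mu$ be the Jacobian of $\mu$ at $\theta_o$. The full gradient of $I$ vanishes along $(\theta,\mu(\theta))$. Differentiating this identity shows that $J=\dot\mu^T\Sigma^{-1}\dot\mu$ and that the mixed second derivative of $I$ is $-\dot\mu^T\Sigma^{-1}$. By the implicit function theorem,
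\[
\hat\theta_n-\theta_o=J^{-1}\dot\mu^T\Sigma^{-1}\{x_n-\mu(\theta_o)\}+o_p(n^{-1/2}),
\]
which gives the stated limit.\hfill$\square$

\end{document}
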